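# Learning to Maximize Gains From Trade With Affiliated Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Frey and Nisan showed that with one seller and two buyers, a near-optimal deterministic, truthful, strongly budget-balanced mechanism can be learned from samples when values are independent, but not when they are arbitrarily correlated. We show that it can be learned, in polynomial time, for every *affiliated* distribution on $[0,1]^3$. Nothing is assumed about densities, atoms or supports.

For any fixed number $n$ of agents with affiliated values in $[0,1]$, we show that $\varepsilon^{-O(n)}$ samples suffice to come within $\varepsilon$ of the best such mechanism, if a budget imbalance of $\varepsilon$ is allowed. The same bound holds for learning revenue-optimal deterministic truthful auctions. With one seller the imbalance can be removed, provided that the benchmark does not let the seller's bid choose the buyer. With three sellers and four buyers, no finite number of samples removes it. For gains from trade, the exponent must grow linearly in $n$, and affiliation cannot be weakened to association.

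Our main tool is a structure theorem. Every affiliated vector can be rounded by a random coordinatewise monotone map of small range, while its law stays almost unchanged in total variation.

## 1 Introduction

No truthful, individually rational market can realize all gains from trade (GFT) without a subsidy [MS83]. The best feasible mechanism depends on the distribution of values, which a designer usually knows only through past data. Babaioff, Frey and Nisan [BFN24] asked when such data suffice. They studied the following class.

**Definition 1.1.** A mechanism is *simple* if it is deterministic, dominant-strategy incentive compatible (DSIC), ex-post individually rational, normalized (non-traders have no transfers), and strongly budget balanced.

We write $\mathrm{OPT}_{\rm simple}(\mathbf V)$ for the supremum of the expected GFT of simple mechanisms under the prior $\mathbf V$. Throughout, values lie in $[0,1]$, errors are additive, and $0<\varepsilon,\delta\le 1/2$.

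### Starting point: independence versus arbitrary correlation

For one seller and two buyers, [BFN24] give an efficient learner for independent values. They also prove that under arbitrary correlation no finite sample suffices. The low-order digits of the losing buyer's value may encode the right price for the other two agents, and samples do not reveal the code.

Traders' values for the same good are seldom independent, so it matters whether this obstruction arises under natural forms of correlation. The standard model in auction theory is *affiliation* [MW82]. A density $p$ is affiliated if
$$p(v\vee v')\,p(v\wedge v')\ge p(v)\,p(v').$$
Section 2 gives the definition for general distributions. It covers all product distributions, all comonotone distributions, and conditionally independent signals of a common quality with monotone likelihood ratios.

An affiliated distribution may be singular, and one value may reveal another to an accuracy that varies arbitrarily from place to place. Theorem 4 below shows that this fine structure can defeat every learner in some markets.

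### One seller: exact budget balance

In the market of the impossibility theorem of [BFN24], affiliation alone restores efficient learning.

**Theorem 1.** *Consider one seller and two buyers. There is an algorithm that, given sample access to any affiliated $\mathbf V$ on $[0,1]^3$, uses $\mathrm{poly}(1/\varepsilon,\log(1/\delta))$ samples and arithmetic operations and outputs a simple mechanism. With probability at least $1-\delta$, its expected GFT is at least $\mathrm{OPT}_{\rm simple}(\mathbf V)-\varepsilon$.*

Call a one-seller mechanism *nonbossy* if the seller's bid affects whether trade occurs, but not which buyer trades. Such a mechanism runs a truthful auction among the buyers and offers the resulting price to the seller. This is the many-buyer version of the compatible pairs of [BFN24].

**Theorem 2.** *Consider one seller and $n-1$ buyers. From $(2^n/\varepsilon)^{O(n)}\log(1/\delta)$ samples of any affiliated $\mathbf V$ on $[0,1]^n$, one can learn a simple mechanism whose expected GFT is, with probability at least $1-\delta$, at least that of every nonbossy simple mechanism minus $\varepsilon$.*

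### General markets

If the budget may be off by $\varepsilon$, the market and the benchmark need no further restriction. Here a *mechanism* has all the properties in Definition 1.1 except budget balance. Its *revenue* is what the buyers pay minus what the sellers receive.

**Theorem 3.** *Fix $n$ single-parameter buyers and sellers, a family of feasible trading sets that contains $\emptyset$, an objective (GFT or revenue), and a budget constraint $\mathcal B\in\{\{0\},[0,\infty),\mathbb R\}$. From $(2^n/\varepsilon)^{O(n)}\log(1/\delta)$ samples of any affiliated $\mathbf V$ on $[0,1]^n$, one can learn a mechanism such that:*

1. *at every bid profile, its revenue is within $\varepsilon$ of $\mathcal B$;*
2. *with probability at least $1-\delta$, its expected objective is at most $\varepsilon$ below that of any mechanism whose revenue always lies in $\mathcal B$.*

The learned mechanism is exactly DSIC and exactly individually rational. With no sellers and $\mathcal B=\mathbb R$, the theorem says that revenue-optimal deterministic auctions for a fixed number of affiliated bidders have polynomial sample complexity. Theorems 2 and 3 make no claim about running time.

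### Negative results

The imbalance in Theorem 3 is unavoidable.

**Theorem 4.** *Consider three sellers and four buyers. For no finite $t$ is there a learner that, from $t$ samples of any affiliated $\mathbf V$, outputs with probability at least $2/3$ a mechanism that never runs a deficit and has expected GFT at least $\mathrm{OPT}_{\rm simple}(\mathbf V)-10^{-5}$.*

The linear exponent is also necessary, and a standard weaker notion of positive dependence does not suffice. A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance [EPW67].

**Theorem 5.** *Consider one seller and $n-1$ buyers. Suppose that a learner outputs mechanisms whose deficit is always below $1/4$, and must come within $\varepsilon$ of the GFT of the best nonbossy simple mechanism with probability at least $2/3$.*

*(a) There is an absolute constant $c>0$ such that, for $n\ge4$ and $\varepsilon\le(c/n)^3$, it needs at least $\frac1{2n}\big(c/(n\varepsilon^{1/3})\big)^{n-3}$ samples on affiliated priors.*

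*(b) For $n=3$ and $\varepsilon<1/48$, no finite number of samples suffices on associated priors.*

### The main tool: a rounding theorem

**Theorem 6.** *Let $\mathbf V$ be affiliated on $[0,1]^n$, and let $\mathcal P$ partition $[0,1]$ into $L$ intervals, some of which may be points. There are a number $N=(2^nL/\varepsilon)^{O(n)}$ and a random pair $(T,\Omega)$, independent of $\mathbf V$, such that:*

1. *$T(v)=(T_1(v_1),\dots,T_n(v_n))$, where each $T_i$ is nondecreasing, takes at most $N$ values, and maps each interval of $\mathcal P$ into itself;*
2. *the law of $T(\mathbf V)$, over both sources of randomness, is within total variation distance $\varepsilon$ of the law of $\mathbf V$;*
3. *$\Omega$ is a set of at most $N$ profiles, and $\Pr[T(\mathbf V)\notin\Omega]\le\varepsilon$.*

Suppose that we feed the rounded bids to a near-optimal mechanism. By (1), the result is still truthful. By (2), it performs about as well on average, whatever use the mechanism makes of low-order digits. By (3), only a few of its outcomes matter, so it can be learned.

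For independent values, one obtains $T$ by drawing a random representative of each interval for each agent, an idea used by Gonczarowski and Nisan [GN17]. This fails when two values nearly determine each other, because independent representatives leave the support. We instead group agents into *clusters*, which vary with location and scale, and draw one joint representative for each cluster. Two facts make this work. Dependence between blocks of affiliated variables is controlled by dependence between pairs. Moreover, at each location a pair is either tightly coupled, or nearly independent at a slightly finer scale.

### Open Problems

We do not know whether Theorem 2 holds against all simple mechanisms when there are three or more buyers. Exact budget balance with two sellers and affiliated values is also open. For fixed $\varepsilon$, our results leave the dependence on $n$ undetermined.

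### 1.1 Additional related work

The closest work is [BFN24]. Theorem 1 extends its learning theorem, and our lower bounds borrow its device of a losing buyer whose bid carries information. Learning in bilateral trade is studied for fixed prices in [CCCFL21], for profit in [DDFS25], and for the Bayesian second best under independence in [SLW26]. Fixed-price mechanisms in small markets are studied in [CLM26].

The sample complexity of single-parameter auctions is well understood for independent bidders [CR14, DHP16, GN17, GHZ19]. Brustle, Cai and Daskalakis [BCD20] allow structured dependence across items. For dependence across bidders, Fu et al. [FHHK14] use samples to extract full surplus under interim individual rationality, when the prior belongs to a known finite family. Roughgarden and Talgam-Cohen [RT16] characterize optimal auctions under affiliation together with regularity assumptions. Papadimitriou and Pierrakos [PP11] compute optimal deterministic two-bidder auctions for a known correlated prior, and the minimum-cut step in Appendix B follows their idea. We know of no published sample bound that covers all affiliated priors.

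Hütter et al. [HMRR20] estimate smooth bivariate totally positive densities. Our Lemma 3.2 is a total variation analogue of the covariance inequalities for associated variables [New80].

## 2 Model and Notation

### 2.1 Mechanisms

Each of $n$ agents is a buyer or a seller, with value and bid in $[0,1]$. A Borel *allocation rule* maps each bid profile to a feasible set of traders. In a double auction, a set is feasible if it has equally many buyers and sellers.

The rule is *monotone* if a trading buyer still trades after raising her bid, and a trading seller still trades after lowering hers. With the other bids fixed, a buyer's *critical value* is the infimum of her trading bids, and a seller's is the supremum.

A *mechanism* is a monotone rule in which each trader pays or receives her critical value, and other agents have no transfers. These are exactly the deterministic, normalized, DSIC, ex-post individually rational mechanisms with prices in $[0,1]$ [Mye81].

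We write $\mathrm{GFT}(M,v)$ for the total value of the trading buyers minus that of the trading sellers, and $\mathrm{Rev}(M,v)$ for the revenue. Both lie in $[-n,n]$. A mechanism is simple if $\mathrm{Rev}(M,\cdot)\equiv0$, in which case its GFT is never negative.

### 2.2 Affiliation

A nonnegative function $p$ on a product of ordered sets is *log-supermodular* if $p(a\vee b)p(a\wedge b)\ge p(a)p(b)$ for all $a,b$. A *box* is a product of intervals.

**Definition 2.1.** A random vector is *affiliated* if, whenever each axis is partitioned into finitely many intervals, the probabilities of the resulting cells form a log-supermodular function.

The general definition of [MW82] implies this one: apply it to the sublattice formed by the four cells $a,b,a\wedge b,a\vee b$.

Directly from the definition, affiliation is preserved by taking marginals, conditioning on a box, applying nondecreasing maps to the coordinates, and forming independent products. Every distribution supported on a chain is affiliated. We also use two classical results.

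- **Marginalization [KR80].** Summing or integrating a log-supermodular function over some of its variables leaves it log-supermodular. In particular, a log-supermodular density or mass function defines an affiliated vector.
- **FKG inequality [FKG71].** Under a log-supermodular mass function on a finite grid, nondecreasing functions have nonnegative covariance.

We write $d_{TV}$ for total variation distance. We write $\beta(Y;Z)$ for the total variation distance between the law of $(Y,Z)$ and the product of the laws of $Y$ and $Z$. It is the limit of its values on finer and finer dyadic discretizations. We write $\beta(Y;Z\mid E)$ for the same quantity conditioned on an event $E$.

## 3 Dependence Between Affiliated Values

In this section we prove the inequalities on which the positive results rest.

### 3.1 From Blocks to Pairs

**Lemma 3.1.** *Let $P,Q$ be mass functions on a finite $k$-dimensional grid, with marginals $P^j,Q^j$. Suppose that the function $(0,y)\mapsto P(y)$, $(1,y)\mapsto Q(y)$ is log-supermodular. Then*
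$$d_{TV}(P,Q)\le2^{k+1}\sum_j d_{TV}(P^j,Q^j).$$

*Proof.* The mixture $R=(P+Q)/2$ is log-supermodular, and $\Lambda=Q/(P+Q)$ is nondecreasing on its support. Covariances are taken under $R$. Let $m$ be a vector of coordinate medians of $R$, and let $g(y)=\sum_j\operatorname{sign}(y_j-m_j)$. By FKG, both $O^+=\{y\ge m\}$ and $O^-=\{y\le m\}$ have probability at least $2^{-k}$. The functions $g-\mathbf 1_{O^+}$ and $g+\mathbf 1_{O^-}$ are nondecreasing.

Let $U$ be an upward closed set. If $m\in U$, then $O^+\subseteq U$, and FKG gives
$$\operatorname{Cov}(\mathbf 1_U,g)\ge\operatorname{Cov}(\mathbf 1_U,\mathbf 1_{O^+})\ge2^{-k}(1-R(U)).$$
If $m\notin U$, then $O^-$ misses $U$, and $\operatorname{Cov}(\mathbf 1_U,g)\ge-\operatorname{Cov}(\mathbf 1_U,\mathbf 1_{O^-})\ge2^{-k}R(U)$. In both cases,
$$R(U)(1-R(U))\le2^k\operatorname{Cov}(\mathbf 1_U,g).$$

Apply this to the upward closure $U_t$ of $\{\Lambda>t\}$. With $\Lambda'$ an independent copy of $\Lambda$,
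$$d_{TV}(P,Q)=2\,\mathbb E_R|\Lambda-\tfrac12|\le2\,\mathbb E_R|\Lambda-\Lambda'|=4\int_0^1R(U_t)(1-R(U_t))\,dt\le2^{k+2}\operatorname{Cov}(\Lambda,g).$$
Finally, $4\operatorname{Cov}(\Lambda,g)=\mathbb E_Qg-\mathbb E_Pg\le2\sum_jd_{TV}(P^j,Q^j)$. ∎

**Lemma 3.2.** *If $X\in[0,1]^n$ is affiliated and $A,B\subseteq[n]$ are disjoint, then*
$$\beta(X_A;X_B)\le4^{n+3}\sum_{i\in A,\,j\in B}\beta(X_i;X_j).$$

*Proof.* By discretization, assume that the support is finite. Let $p$ be the mass function of $X_A$, let $P$ be the law of $X_B$, and let $P_x$ be its law given $X_A=x$.

Draw $x,x'$ independently from $p$. At most $2^{|A|}$ pairs have a given meet and join, so log-supermodularity gives $\Pr[x\vee x'=u]\le2^{|A|}p(u)$. Lemma 3.1 applies to $P_x$ and $P_{x\vee x'}$. Hence
$$\begin{aligned}
\beta(X_A;X_B)&\le\mathbb E\,d_{TV}(P_x,P_{x'})\le2\,\mathbb E\,d_{TV}(P_x,P_{x\vee x'})\\
&\le2^{|B|+2}\sum_{j\in B}\mathbb E\big[d_{TV}(P^j_x,P^j)+d_{TV}(P^j_{x\vee x'},P^j)\big]\le2^{n+3}\sum_{j\in B}\beta(X_A;X_j).
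\end{aligned}$$
Apply the same bound to each $\beta(X_j;X_A)$. ∎

### 3.2 Pairs

Let $X$ be affiliated with marginals uniform on $[0,1)$. Intervals on these axes have the form $[a,b)$. The *cut cost* of $i$ and $j$ at $t$ is
$$c_{ij}(t)=\Pr[X_i<t\le X_j]=\Pr[X_j<t\le X_i].$$
It is $1$-Lipschitz in $t$ and satisfies the triangle inequality in its indices. Small cut costs keep two coordinates together, since
$$\Pr\big[X_i\in[a,b),\ X_j\notin[a,b)\big]\le c_{ij}(a)+c_{ij}(b).\tag{1}$$
Large cut costs make them nearly independent on short intervals.

**Lemma 3.3.** *Let $\mathcal I$ be a finite family of disjoint intervals, each of length at most $h$, on which $c_{ij}\ge\theta>0$. Then:*

*(a) $\Pr[X_i\in I,X_j\in I']\le|I||I'|/\theta$ for every subinterval $I$ of a member of $\mathcal I$ and every interval $I'$;*

*(b) $\sum_{I\in\mathcal I}|I|\,\beta(X_i;X_j\mid X_i\in I)\le\sqrt{2h/\theta}$.*

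*Proof.* (a) First suppose that $|I|,|I'|\le r<\theta$, and let $t,t'$ be their left endpoints. If $t'\ge t$, let $E$ be the event that $X_i$ is right of $I$ and $X_j$ is left of $I'$. If $t'<t$, let $E$ be the event that $X_i$ is left of $I$ and $X_j$ is right of $I'$. Either way, $\Pr[E]\ge c_{ij}(t)-r$.

The meet and join of the cells $E$ and $I\times I'$ lie, in some order, inside $\{X_i\in I\}$ and $\{X_j\in I'\}$. Thus
$$(\theta-r)\Pr[X_i\in I,X_j\in I']\le|I||I'|.$$
For general intervals, subdivide, sum, and let $r\to0$.

(b) Let $I_1<I_2$ be disjoint subintervals of some $I\in\mathcal I$. Let $F_1,F_2$ be the distribution functions of $X_j$ given $X_i\in I_1$ and given $X_i\in I_2$. On every discretization these laws have a monotone likelihood ratio. So $F_1\ge F_2$, and their total variation distance is at most $\kappa=\sup(F_1-F_2)$.

By (a), $F_2$ is $(1/\theta)$-Lipschitz. As $F_1$ is nondecreasing, the difference of the two means is $\int(F_1-F_2)\ge\kappa^2\theta/2$.

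Let $\Delta(I)$ be the supremum minus the infimum of $\mathbb E[X_j\mid X_i\in I_1]$ over subintervals $I_1\subseteq I$. By convexity of total variation, we obtain $\beta(X_i;X_j\mid X_i\in I)\le\sqrt{2\Delta(I)/\theta}$. Conditional means increase from left to right, so $\sum_I\Delta(I)\le1$. Also $\sum_I|I|^2\le h$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.3 Spikes and Tails

The next lemma is needed only for exact budget balance. It says that a conditional distribution rarely has both a narrow spike and substantial mass above a fixed level beyond it.

**Lemma 3.4.** *Let $(Y,Z)\in[0,1]\times[0,1]^k$ be affiliated. Let $\mathcal C$ be a finite family of disjoint intervals in $[0,\tau]$, each with $\Pr[Y\in C]\le\gamma$. Then*
$$\mathbb E\max_{C\in\mathcal C}\min\big\{\Pr[Y\in C\mid Z],\ \Pr[Y>\tau\mid Z]\big\}\le2^k\sqrt\gamma.$$

*Proof.* By martingale convergence along dyadic discretizations, assume that $Z$ has finite support. We may also assume that $\Pr[Y>\tau]>0$. Put $\nu(z)=\Pr[Y>\tau,Z=z]$ and $\nu_C(z)=\Pr[Y\in C,Z=z]$.

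For $z'\le z$, affiliation gives $\nu_C(z)\nu(z')\le\nu_C(z')\nu(z)$. Summing over $z'$ yields $\nu_C(z)\,\nu(\{z'\le z\})\le\gamma\,\nu(z)$. A minimum is at most a geometric mean, so the expectation in question is at most
$$\sum_{z:\,\nu(z)>0}\nu(z)\sqrt{\gamma/\nu(\{z'\le z\})}\le\sqrt\gamma\;\mathbb E\big[F(Z')^{-1/2}\big].$$
Here $Z'$ has the law of $Z$ given $Y>\tau$, and $F$ is its joint distribution function.

Generate $Z'=g(U)$ from independent uniform variables $U_1,\dots,U_k$ by taking successive conditional quantiles. Since $Z'$ is affiliated, the conditional law of each coordinate increases stochastically with the preceding coordinates. Thus $g$ is nondecreasing, and $F(g(u))\ge\prod_ju_j$. The last expectation is therefore at most $\prod_j\mathbb E\,U_j^{-1/2}=2^k$. ∎

## 4 Rounding an Affiliated Distribution

In this section we prove Theorem 6. Until Section 4.4 we work with an affiliated $X$ whose marginals are uniform, and we denote its law by $\mu$.

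### 4.1 Clusters

Fix $\eta\le1/2$ with $1/\eta$ an integer, and set
$$\ell_d=\eta^{3d+1}/L,\qquad\theta_d=\eta\,\ell_d,\qquad\text{so that}\quad\ell_{d+1}=\eta^2\theta_d.$$
A *$d$-interval* is an interval $[a\ell_d,(a+1)\ell_d)\subseteq[0,1)$ with $a$ an integer. A *node of depth $d$* is a pair $(A,J)$, where $A\subseteq[n]$ is nonempty and $J$ is a $d$-interval.

Start with the nodes $([n],J)$ for all $0$-intervals $J$. Process a node $(A,J)$ of depth $d$ as follows.

1. Let $H(t)$ be the graph on $A$ that joins $i$ and $j$ when $c_{ij}(t)\le\theta_d$. Let $Z$ be the set of multiples $t$ of $\ell_{d+1}$ in the closure of $J$ for which $H(t)$ is connected.
2. If $|Z|\ge2$, output the *cluster* $(A,[\min Z,\max Z))$.
3. Every $(d+1)$-interval $J'\subseteq J$ not covered in step 2 has an endpoint $t\notin Z$. Fix one such endpoint, and create a child $(A',J')$ for each component $A'$ of $H(t)$.

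Children have strictly smaller sets, so all depths are less than $n$. The construction, the triangle inequality and the Lipschitz property give the following.

- **(C1)** For each $i$, the intervals of the clusters whose sets contain $i$ partition $[0,1)$.
- **(C2)** If a node of depth $d$ outputs $(A,[a,b))$, then $c_{ij}(a),c_{ij}(b)\le n\theta_d$ for all $i,j\in A$.
- **(C3)** Let $(A',J')$ be a child of a node $(A,J)$ of depth $d$, and let $i\in A'$. Throughout $J'$, we have $c_{ij}\le n\theta_d$ for $j\in A'$, and $c_{ij}\ge\theta_d/2$ for $j\in A\setminus A'$.

Let $\lambda_i(x_i)$ be the cluster $(A,I)$ with $i\in A$ and $x_i\in I$. The *signature* of $x$ is the list $(\lambda_i(x_i))_i$. For a cluster $\lambda=(A,I)$, let
$$E_\lambda=\{x:x_j\in I\text{ for all }j\in A\}.$$
Call $x$ *consistent* if $x\in E_{\lambda_i(x_i)}$ for every $i$. In that case the sets of the distinct clusters in its signature partition $[n]$.

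At most $1/\ell_d$ nodes of depth $d$ contain $i$, and each outputs at most one cluster. By (1) and (C2),
$$\Pr[X\notin E_{\lambda_i(X_i)}]\le\sum_{d<n}2n^2\theta_d/\ell_d=2n^3\eta.\tag{2}$$

### 4.2 The Rounding Map

Independently for each cluster $\lambda=(A,I)$, draw $Y^\lambda$ from the law of $X_A$ given $E_\lambda$. If $E_\lambda$ is null, use any point of $I^A$. Define
$$\tilde T_i(x_i)=Y_i^{\lambda_i(x_i)}.$$
This map sends each cluster interval into itself, so it is nondecreasing. It takes at most $1/\ell_n$ values.

**Lemma 4.1.** *The law of $\tilde T(X)$ is within total variation distance $2^{O(n)}\eta$ of $\mu$.*

*Proof.* Define a Markov kernel $\Gamma_i$ as follows. If $x\in E_\lambda$ for a cluster $\lambda=(A,I)$ with $\min A=i$, replace $x_A$ by a fresh copy of $Y^\lambda$. Otherwise do nothing. By (C1), at most one cluster qualifies.

These kernels preserve signatures. For consistent $x$, applying all of them produces the law of $\tilde T(x)$. By (2), inconsistent profiles have probability at most $2n^4\eta$. Since kernels contract total variation, it remains to bound
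$$d_{TV}(\mu\Gamma_1\cdots\Gamma_n,\mu)\le\sum_id_{TV}(\mu\Gamma_i,\mu)=\sum_{\lambda=(A,I)}\mu(E_\lambda)\,\beta(X_A;X_{[n]\setminus A}\mid E_\lambda).\tag{3}$$

Each $E_\lambda$ is a box, so Lemma 3.2 applies conditionally on it. Changing a joint law by $r$ in total variation changes $\beta$ by at most $3r$. Hence, for $i\in A$ and $j\notin A$,
$$\mu(E_\lambda)\,\beta(X_i;X_j\mid E_\lambda)\le|I|\,\beta(X_i;X_j\mid X_i\in I)+3\Pr[X_i\in I,\ X\notin E_\lambda].$$
By (2), the second terms sum over all $\lambda,i,j$ to at most $6n^5\eta$.

For the first terms, fix $i$ and $j$. On the path of nodes leading to $\lambda$, agent $j$ was separated from $i$ in passing from some depth $d$ to depth $d+1$. Then $|I|\le\ell_{d+1}$, and (C3) gives $c_{ij}\ge\theta_d/2$ on $I$. By Lemma 3.3(b), the clusters with a given $d$ contribute at most $\sqrt{4\ell_{d+1}/\theta_d}=2\eta$.

Altogether, (3) is at most $4^{n+3}(2n^3+6n^5)\eta$. ∎

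### 4.3 Counting Signatures

The obvious bound on the number of signatures has an exponent of order $n^2$. We show that far fewer signatures carry almost all of the probability.

**Lemma 4.2.** *There is a set of profiles of probability at least $1-4n^4\eta$ on which only $(nL/\eta)^{O(n)}$ signatures occur.*

*Proof.* Call $x$ *typical* if the following hold for all $i\ne j$ and $d<n$.

- **(T1)** If $c_{ij}(x_i)\le n\theta_d$, then $x_i$ and $x_j$ lie in the same $d$-interval.
- **(T2)** No $(d+1)$-interval on which $c_{ij}\ge\theta_d/2$ contains both $x_i$ and $x_j$.

Fix $i,j,d$. In the closure of each $d$-interval, apply (1) to the first and last points at which $c_{ij}\le n\theta_d$. This shows that (T1) fails with probability at most $2n\theta_d/\ell_d=2n\eta$. By Lemma 3.3(a), (T2) fails with probability at most $2\ell_{d+1}/\theta_d=2\eta^2$. A union bound gives the stated probability.

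Let $x$ be typical. For an interval $J$, write $S(J)=\{j:x_j\in J\}$. For each $i$, let $(A_0,J_0),\dots,(A_D,J_D)$ be the path of nodes leading to $\lambda_i(x_i)$. Let $J_{D+1}$ be the $(D+1)$-interval containing $x_i$. This last interval determines $\lambda_i(x_i)$.

Suppose that $d+2\le D$, and choose $j\in A_{d+1}\setminus A_{d+2}$. By (C3) and (T1), $x_j\in J_d$. By (C3) and (T2), $x_j\notin J_{d+2}$. So
$$S(J_{d+2})\subsetneq S(J_d).\tag{4}$$

Let $\mathcal F$ consist of the intervals $J_0,\dots,J_{D+1}$ of all the agents. The sets $S(J)$ for $J\in\mathcal F$ form a laminar family of nonempty subsets of $[n]$, so there are fewer than $2n$ of them. Intervals with the same $S(J)$ are nested, and so they all lie on any path that contains the smallest of them. By (4), there are at most three such intervals. Thus $|\mathcal F|\le6n$.

List $\mathcal F$ with parents before children. Each entry is either a $0$-interval or one of the $\eta^{-3}$ subdivisions of an earlier entry. Then name each agent's last interval. These data determine the signature, and they can be chosen in at most $(L/\eta+6n/\eta^3)^{6n}(6n)^n$ ways. ∎

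### 4.4 Proof of Theorem 6

Let $q_i$ be the quantile function of $V_i$. Draw independent uniform variables $\xi_i\in[0,1]$, and put
$$h_i(v)=\Pr[V_i<v]+\xi_i\Pr[V_i=v],\qquad X_i=h_i(V_i).$$
Each $h_i$ is nondecreasing, each $X_i$ is uniform, and $q_i(X_i)=V_i$ almost surely. The vector $X$ is affiliated (Lemma A.1).

Construct $\tilde T$ for $X$ with fresh randomness, and extend each $\tilde T_i$ to the point $1$ by its last value. Set
$$T_i=q_i\circ\tilde T_i\circ h_i,\qquad\Omega=\{q(\tilde T(x)):x\text{ typical}\}.$$
The pair $(T,\Omega)$ is independent of $\mathbf V$, and $T(\mathbf V)=q(\tilde T(X))$. Lemmas 4.1 and 4.2 give properties (2) and (3) of the theorem, with error $2^{O(n)}\eta$.

It remains to make $T_i$ respect $\mathcal P$. The preimages under $q_i$ of the members of $\mathcal P$ are at most $L$ intervals, and at most $L$ of the $0$-intervals meet more than one of them. So $T_i(V_i)$ and $V_i$ lie in the same member of $\mathcal P$, except with probability $L\ell_0=\eta$.

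On each $C\in\mathcal P$, clip $T_i$ to lie between the least and greatest elements of $T_i(C)\cap C$. If this set is empty, map $C$ to one of its points. The new map is nondecreasing, respects $\mathcal P$, and takes at most $L$ additional values. The change affects $T(\mathbf V)$ with probability at most $n\eta$.

Taking $\eta=2^{-O(n)}\varepsilon$ proves the theorem. ∎

## 5 Learning in General Markets

In this section we prove Theorem 3. Let $\mathrm{Obj}$ denote GFT or Rev, and let $\mathcal M$ be a class of mechanisms.

An *$N$-certificate* is a mechanism $M\in\mathcal M$ together with at most $N$ disjoint boxes, on each of which the traders and the prices are constant. Its *score* at $v$ is $\mathrm{Obj}(M,v)$ inside the boxes and $-n$ elsewhere. The score never exceeds the objective.

**Lemma 5.1.** *Given $\mathrm{poly}(n,N,1/\varepsilon)\log(1/\delta)$ samples of any distribution on $[0,1]^n$, with probability at least $1-\delta$ every $N$-certificate has empirical score within $\varepsilon$ of its expected score.*

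*Proof.* Boxes have VC dimension $2n$. Hence $O(\alpha^{-2}(n\log(n/\alpha)+\log(1/\delta)))$ samples estimate the probabilities of all boxes to within $\alpha$ [MU17, Theorem 14.15]. They then also estimate the means of the functions
$$v_i\mathbf 1_B(v)=\int_0^1\mathbf 1\{v\in B,\ v_i>t\}\,dt$$
to within $\alpha$. The score plus $n$ is a linear combination of functions $\mathbf 1_B$ and $v_i\mathbf 1_B$, whose coefficients have total absolute value at most $3nN$. Take $\alpha=\varepsilon/(3nN)$. ∎

The learner selects a certificate whose empirical score is within $\varepsilon$ of the supremum, and outputs its mechanism. By the lemma, with probability at least $1-\delta$ its expected objective is at most $3\varepsilon$ below the expected score of any certificate. So it suffices to show that good certificates exist. The learner never has to find the clusters.

*Proof of Theorem 3.* Let $\mathcal M$ consist of the mechanisms whose revenue is always within $\varepsilon$ of $\mathcal B$. Let $M$ be any mechanism whose revenue always lies in $\mathcal B$. Put $\rho=\varepsilon/n$. Apply Theorem 6 with accuracy $\rho$ and a partition into $O(1/\rho)$ intervals of length at most $\rho$.

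Let $M^T$ select at $v$ the traders that $M$ selects at $T(v)$, and use its own critical values as prices. This rule is feasible and monotone. Since $T$ moves every bid by at most $\rho$, each price of $M^T$ at $v$ is within $\rho$ of the corresponding price of $M$ at $T(v)$. Therefore $M^T\in\mathcal M$, and
$$|\mathrm{Obj}(M^T,v)-\mathrm{Obj}(M,T(v))|\le\varepsilon\quad\text{for all }v.$$

The traders and prices of $M^T$ are constant on each box $T^{-1}(y)$. The boxes with $y\in\Omega$ therefore form an $N$-certificate. By properties (2) and (3), its expected score, averaged over $(T,\Omega)$, is at least $\mathbb E\,\mathrm{Obj}(M,\mathbf V)-5\varepsilon$. Some realization does at least this well.

Since $N=(2^n/\varepsilon)^{O(n)}$, Lemma 5.1 and a rescaling of $\varepsilon$ finish the proof. ∎

## 6 Exact Budget Balance With One Seller

In this section we prove Theorem 2. Rounding moves the critical values of the buyer and the seller by different amounts, and we must make them equal again. This takes care, because a correlated value may lie very close to its price with constant probability.

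### 6.1 Prices in Simple Mechanisms

Write a profile as $(s,v)$, where $s$ is the seller's bid and $v$ lists the buyers' bids. Fix a simple mechanism $M$. If it trades at $(0,v)$, let $w(v)$ be the winning buyer and let $\pi(v)$ be the seller's critical value. Otherwise it never trades at $v$, and both are undefined.

Every trade at $(s,v)$ has price $\pi(v)$. If buyer $i$ wins at $(s,v)$, then she also wins at the same price when she bids $1$. Writing $f_i(v_{-i})=\pi(1,v_{-i})$, we get
$$i\text{ wins at }(s,v)\text{ for some }s\quad\Longrightarrow\quad\pi(v)=f_i(v_{-i}).\tag{5}$$

The winner can depend on $s$. For example, post the price $1/2$ to the seller and to two buyers. When all three accept, select buyer 1 if $s<1/4$ and buyer 2 otherwise. This mechanism is simple, but its functions $f_1=f_2\equiv1/2$ are not a compatible pair in the sense of [BFN24]. Their characterization (Proposition 2 there) omits such mechanisms, so we do not use it.

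Call $M$ *tame* if there is a price $p^*$ with the following property: whenever a buyer $j$ wins at $(s,v)$ and $\pi(v)\ne p^*$, we have $v_j\le v_{w(v)}$. Nonbossy mechanisms are tame.

**Lemma 6.1.** *With two buyers, every simple mechanism is tame.*

*Proof.* Suppose that $w(v)=1$ and that buyer 2 wins at $(s,v)$ with $v_2>v_1$. Let $p=\pi(v)$, so that $p\le v_1<v_2$.

For every $u>p$, buyer 2 wins at $(s,v_1,u)$ at price $p$. So there is a trade at $(0,v_1,u)$ at price $p$. If buyer 2 won that trade, then she would also win at $(0,v)$, since $v_2>p$. Hence buyer 1 wins it.

Taking $u=1$ and using (5) gives $p=\pi(1,1)$. The case $w(v)=2$ is symmetric. So $p^*=\pi(1,1)$ works, and any $p^*$ works if $\pi(1,1)$ is undefined. ∎

### 6.2 Restoring the Balance

A *grid* is a partition of $[0,1]$ into finitely many points, including $0$ and $1$, and the open *gaps* between them. A mechanism is *defined on the grid* if its allocation depends only on which parts contain the bids.

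**Proposition 6.2.** *Let $\mathbf V$ be affiliated, and let $M$ be a tame simple mechanism for one seller and $n-1$ buyers. For some $N=(2^n/\varepsilon)^{O(n)}$, there is a simple mechanism $M'$, defined on a grid of at most $N$ points, that has an $N$-certificate with expected score at least $\mathbb E\,\mathrm{GFT}(M,\mathbf V)-\varepsilon$.*

*Proof.* Let $\rho=1/\lceil1/\varepsilon\rceil$ and $\gamma=(\rho^2/(n2^n))^2$. Let $\mathcal P$ be a grid that contains $p^*$, the multiples of $\rho$, and enough quantiles that each gap has probability at most $\gamma$ for each buyer. It has $O(n/\gamma)$ parts. Apply Theorem 6 with this partition and accuracy $\rho/n$. The maps $T_i$ fix the grid points and send each gap into itself.

**Deciding which prices to raise.** Consider a buyer $i$ and a profile $z$ of the other buyers for which $f_i(z)$ lies in a gap $C=(a,b)$. Let $\tau$ be the least multiple of $\rho$ with $\tau\ge b$, so that $\tau-a\le\rho$. Let $P_z$ be a fixed regular conditional law of $V_i$ given that the other buyers' values are $z$.

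Call $(i,z)$ *raised* if $P_z(C)\le P_z((\tau,1])$, and *kept* otherwise. Call a buyer profile $y$ *bad for $i$* if either $(i,y_{-i})$ is raised and $y_i\in C$, or $(i,y_{-i})$ is kept and $y_i>\tau$. These notions do not depend on $T$.

Apply Lemma 3.4 for each buyer and each of the $1/\rho$ values of $\tau$. It shows that, under $\mathbf V$, the buyers' profile is bad for some buyer with probability at most $n2^n\sqrt\gamma/\rho=\rho$.

**The mechanism.** At $(s,v)$, write $(\bar s,y)=T(s,v)$. Buyer $i$ does not trade if $f_i(y_{-i})$ is undefined. Otherwise there are two cases.

- (a) If $f_i(y_{-i})$ is a point of $\mathcal P$, she trades exactly when she wins in $M$ at $(\bar s,y)$.
- (b) If $f_i(y_{-i})$ lies in a gap $(a,b)$, let $W=\{u:w(T_i(u),y_{-i})=i\}$. If $W$ is empty, she does not trade. Otherwise $W$ is upward closed and $[b,1]\subseteq W\subseteq(a,1]$. Replace $W$ by $[b,1]$ if $(i,y_{-i})$ is raised. She trades exactly when $v_i\in W$ and $s\le\inf W$.

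The seller trades when some buyer does.

**The mechanism is simple.** A buyer $i$ who trades in $M'$ wins in $M$ at $y$ for some bid of the seller. By (5), $f_i(y_{-i})=\pi(y)$. So for fixed $v$, all trades fall under the same case.

In case (a), $M'$ copies the allocation of $M$ at $(\bar s,y)$, so at most one buyer trades. Rounding preserves every comparison with the grid point $\pi(y)$. Hence both traders have critical value $\pi(y)$.

In case (b), only $w(y)$ can trade. The set $W$ depends on neither her bid nor the seller's, and both traders have critical value $\inf W$.

A buyer's own bid does not affect which case applies to her. So the rule is monotone, and $M'$ is simple.

**The loss is small.** We claim that, unless $y$ is bad for some buyer,
$$\mathrm{GFT}(M',(s,v))\ge\mathrm{GFT}(M,(\bar s,y))-2\rho.\tag{6}$$
The left side is nonnegative, so assume that $M$ trades at $(\bar s,y)$. In case (a), the same two agents trade, and each value has moved by at most $\rho$.

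In case (b), we have $\pi(y)\ne p^*$. Tameness then gives $\mathrm{GFT}(M,(\bar s,y))\le y_i-\bar s$ for $i=w(y)$. If $M'$ trades, (6) follows. Suppose that it does not.

- If $(i,y_{-i})$ is raised, then $\bar s\le\pi(y)<b$ gives $s<b$. So it is the buyer who refuses, and $v_i<b$. Then $y_i\in(a,b)$, and $y$ is bad for $i$.
- If $(i,y_{-i})$ is kept, then it is the seller who refuses. So $s>a$, and hence $\bar s>a$. Unless $y$ is bad for $i$, we get $y_i-\bar s\le\tau-a\le\rho$.

This proves (6).

**The certificate.** The allocation of $M'$ depends only on $T(s,v)$ and on comparing $s$ with an endpoint of a fiber of some $T_i$. So $M'$ is defined on the grid of all fiber endpoints. Each box $T^{-1}(\omega)$ with $\omega\in\Omega$ splits into at most two boxes on which $M'$ is constant.

Combine (6), the bound on bad profiles, and properties (2) and (3) of Theorem 6. On average over $(T,\Omega)$, these boxes give an expected score of at least $\mathbb E\,\mathrm{GFT}(M,\mathbf V)-O(\rho)$. Fix a realization that attains the average, and rescale $\varepsilon$. ∎

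*Proof of Theorem 2.* Use the learner of Section 5 with $\mathcal M$ the class of simple mechanisms. Proposition 6.2 supplies the certificates. ∎

## 7 Efficient Learning With Two Buyers

In this section we prove Theorem 1. We use the following optimization result, which is proved in Appendix B.

**Lemma 7.1.** *Consider one seller and two buyers. Given a grid and a finite list of profiles, one can find in polynomial time a simple mechanism that maximizes the average GFT on the list among all simple mechanisms defined on that grid.*

Let $N=\mathrm{poly}(1/\varepsilon)$ be the bound in Proposition 6.2 for $n=3$.

> **Algorithm 1.**
> 1. Draw $\mathrm{poly}(N/\varepsilon)\log(1/\delta)$ samples. Let $\mathcal G$ be the grid formed by all sampled values, together with $0$ and $1$.
> 2. Draw $\mathrm{poly}(|\mathcal G|/\varepsilon)\log(1/\delta)$ new samples.
> 3. Return the mechanism of Lemma 7.1 for $\mathcal G$ and the new samples.

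*Proof of Theorem 1.* By uniform convergence for intervals, with probability at least $1-\delta/2$ every gap of $\mathcal G$ has probability at most $\varepsilon/N$ for each agent. Assume that this holds.

Let $M$ be any simple mechanism. By Lemma 6.1 it is tame. So Proposition 6.2 gives a simple mechanism $M'$ that loses at most $\varepsilon$ and is defined on a grid with a set $B$ of at most $N$ points. All prices of $M'$ lie in $B$.

Let $r$ be a map that fixes the points of $\mathcal G$ and sends each gap of $\mathcal G$ to a single point of that gap outside $B$. Apply $r$ to all three bids before running the allocation rule of $M'$. The resulting rule is monotone and is defined on $\mathcal G$.

It is also budget balanced. Consider a trade of $M'$ at price $p$. If $p$ is a point of $\mathcal G$, both critical values remain $p$. If $p$ lies in a gap $(a,b)$, both become $a$ when the gap's representative exceeds $p$, and both become $b$ otherwise.

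The new allocation differs from that of $M'$ only when some value lies in a gap that meets $B$. This has probability at most $3\varepsilon$. So some simple mechanism defined on $\mathcal G$ is at most $4\varepsilon$ worse than $M$.

Every mechanism defined on $\mathcal G$ has a $|\mathcal G|^3$-certificate whose boxes cover the cube. By Lemma 5.1, step 3 loses at most $2\varepsilon$ more, with probability at least $1-\delta/2$. Rescaling $\varepsilon$ completes the proof. ∎

## 8 Impossibility Results

### 8.1 Proof of Theorem 4

In our instance, one buyer and one seller have just enough surplus to cover the deficit on two other trades. Collecting that surplus requires knowing their values to a precision that samples do not reveal.

**The prior.** Measure values in units of $1/10$, so that they lie in $[0,10]$. Let $q=10^{-3}$. There are four independent *ordinary* agents:

- two buyers, each with value $10$, except with probability $q$, when it is $4$;
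- two sellers, each with value $0$, except with probability $q$, when it is $7$.

The other three agents are a buyer called the *observer*, a *special* buyer and a *special* seller. Let $K=1000t$. Independently for each $k\in\{0,\dots,K-1\}$, draw $u_k$ uniformly from $[0,1/2]$ and $J_k$ uniformly from $\{1001,\dots,2000\}$. Set
$$o_k=k/K,\qquad s_k=2+(k+u_k)/K,\qquad g_k=3^{-J_k}/K,\qquad b_k=s_k+6+g_k.$$
These draws specify the prior. Under it, the observer, the special seller and the special buyer have values $(o_k,s_k,b_k)$ for a uniformly random $k$, independently of the ordinary agents. The triples form a chain, so the prior is affiliated.

For each $k$, consider the five profiles in which at most one ordinary agent has her unlikely value. At each of them, it is efficient for everyone but the observer to trade, and every other allocation loses at least $1$.

**A good simple mechanism.** When the observer bids $o_k$, post the prices $4,4,s_k+6$ to the other buyers and $7,7,s_k$ to the sellers. All six agents trade if they all accept. In every other situation there is no trade.

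This mechanism is simple. It is efficient unless at least two ordinary agents have unlikely values. So it falls short of the first best by at most $6q^2\cdot30=0.18q$.

**The learner.** Say that the learner's mechanism *solves* $k$ if it never runs a deficit and is efficient at all five profiles. In that case, at the profile with no unlikely value, each ordinary buyer pays at most $4$ and each ordinary seller receives at least $7$. The special buyer's payment $p$ and the special seller's receipt $r$ must then satisfy
$$p-r\ge6,\qquad p\le b_k,\qquad r\ge s_k.$$
Hence $(b_k-p)+(r-s_k)\le g_k$, and therefore
$$p-s_k-6\in[g_k/2,\,g_k]\qquad\text{or}\qquad b_k-6-r\in[g_k/2,\,g_k].$$

Given the mechanism and $k$, the first quantity is a function of $s_k$ alone, and the second is a function of $b_k$ alone. Each can lie in the required range for at most one value of $J_k$.

If $k$ was not sampled, then the mechanism is independent of $(u_k,J_k)$. Moreover, $s_k$ is independent of $J_k$, and the law of $(b_k,J_k)$ is within total variation distance $3^{-1000}$ of that of $(s_k+6,J_k)$. So the expected fraction of solved indices is at most $t/K+2/1000+3^{-1000}<0.004$.

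With probability above $0.99$, at least half of the indices are therefore unsolved. A mechanism without deficits then falls short of the first best by at least $\frac12q(1-q)^3>0.49q$. It trails the simple mechanism above by more than $0.3q$ units, which is $3\cdot10^{-5}$ on the original scale. By averaging, some fixed prior defeats the learner. ∎

### 8.2 Proof of Theorem 5

We first reduce from a prediction problem. Let $Y\in\{-1,1\}$. The seller and the first buyer have values $(1/4,1/2)$ if $Y=-1$, and $(3/4,1)$ if $Y=1$. The other $d=n-2$ buyers have values given by a vector $Z$, rescaled increasingly into $[0,1/4]$. Trades with them gain nothing.

Suppose that, for some $z$, a mechanism sells to the first buyer at both pairs of values. At the pair $(1/4,1)$, she then pays at most $1/2$ while the seller receives at least $3/4$. This deficit is not allowed. So every allowed mechanism determines a predictor $\hat y$ such that its GFT is at most $\frac14\Pr[\hat y(Z)=Y]$.

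Conversely, every predictor attains this value through a nonbossy simple mechanism. The mechanism posts the price $1/2$ or $3/4$, according to the prediction, to the seller and the first buyer.

**(a)** Let $Z\in[m]^d$. Choose $h$ so that the layer $H=\{z:\sum_jz_j=h\}$ has at least $m^{d-1}/d$ points. Put $u(z)=\sum_jz_j-h$. Let $\sigma$ take independent uniform signs on $H$ and vanish elsewhere. With $a=(dm)^{-2}$, define
$$p(y,z)\ \propto\ \exp\!\big(a\,[\,u(z)^2+y\,(u(z)+\sigma(z))\,]\big).$$

The function $u+\sigma$ is nondecreasing. In any two coordinates of $z$, the mixed difference of $u^2$ is $2$, while that of $\sigma$ has absolute value at most $2$. So all mixed differences of $\log p$ are nonnegative, and the prior is affiliated.

The exponent is bounded by an absolute constant, so every point has probability $\Theta(m^{-d})$. Each $z\in H$ with $\hat y(z)\ne\sigma(z)$ therefore costs $\Omega(am^{-d})$ in GFT.

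The normalizing constant does not depend on $\sigma$. Hence, given the samples, the signs at unsampled points remain independent and uniform. With at most $|H|/2$ samples, the learner errs on at least $|H|/4$ points with probability at least $1/2$. It then loses $\Omega((dm)^{-3})$.

For $m=\lceil c/(n\varepsilon^{1/3})\rceil$ and a small enough $c$, this loss exceeds $\varepsilon$. So more than $m^{d-1}/(2d)$ samples are needed.

**(b)** Let $Z$ be uniform on $[3m]$. Let $Y=-1$ on the first third, $Y=1$ on the last third, and $Y=\sigma(Z)$ on the middle third, where the signs $\sigma$ are random.

For every $z$,
$$\Pr[Z\ge z\mid Y=1]\ge\Pr[Z\ge z\mid Y=-1].$$
This is immediate in the outer thirds, and in the middle third the number $1/2$ separates the two sides. So $Z$ can be generated as a nondecreasing function of $Y$ and an independent uniform variable. Nondecreasing functions of independent variables are associated [EPW67], so the prior is associated.

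With at most $m/2$ samples, the learner errs on at least $m/4$ points with probability at least $1/2$. It then loses at least $1/48$. Since $m$ is arbitrary, no finite sample suffices. ∎

## References

- [BCD20] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC 2020.
- [BFN24] M. Babaioff, A. Frey, N. Nisan. Learning to maximize gains from trade in small markets. arXiv:2401.11596, 2024.
- [CCCFL21] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. A regret analysis of bilateral trade. EC 2021.
- [CLM26] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
- [CR14] R. Cole, T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.
- [DDFS25] S. Di Gregorio, P. Dütting, F. Fusco, C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. arXiv:2509.22563, 2025.
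- [DHP16] N. Devanur, Z. Huang, C.-A. Psomas. The sample complexity of auctions with side information. STOC 2016.
- [EPW67] J. Esary, F. Proschan, D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.
- [FHHK14] H. Fu, N. Haghpanah, J. Hartline, R. Kleinberg. Optimal auctions for correlated buyers with sampling. EC 2014.
- [FKG71] C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.
- [GHZ19] C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.
- [GN17] Y. Gonczarowski, N. Nisan. Efficient empirical revenue maximization in single-parameter auction environments. STOC 2017.
- [HMRR20] J.-C. Hütter, C. Mao, P. Rigollet, E. Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727, 2020.
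- [KR80] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.
- [MS83] R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. *J. Econ. Theory* 29, 1983.
- [MU17] M. Mitzenmacher, E. Upfal. *Probability and Computing*, 2nd ed. Cambridge University Press, 2017.
- [MW82] P. Milgrom, R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.
- [Mye81] R. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.
- [New80] C. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.
- [Pic76] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* 22, 1976.
- [PP11] C. Papadimitriou, G. Pierrakos. On optimal single-item auctions. STOC 2011.
- [RT16] T. Roughgarden, I. Talgam-Cohen. Optimal and robust mechanism design with interdependent values. *ACM Trans. Econ. Comput.* 4, 2016.
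- [SLW26] Q. Shi, S. Liu, Z. Wan. Sample complexity of the second-best bilateral trade. arXiv:2608.25303, 2026.

## A Missing Proofs From Section 4

**Lemma A.1.** *The vector $X$ of Section 4.4 is affiliated.*

*Proof.* Fix interval partitions of the axes of $X$. Partition the $i$th axis of $\mathbf V$ into the points $q_i(t)$, where $t$ ranges over the cuts of the $i$th axis of $X$, and the intervals that remain.

When $V_i$ lies in one of the remaining intervals, the cell of $X_i$ is almost surely determined. When $V_i$ is one of the points, the cell of $X_i$ depends only on that point and on $\xi_i$. So the probability that $X$ lies in the cell $b$ has the form
$$\sum_ap(a)\prod_i\kappa_i(a_i,b_i).$$
Here $p$ gives the cell probabilities of $\mathbf V$, and $\kappa_i(a_i,\cdot)$ is the conditional law of the cell of $X_i$, taken to be zero on null cells $a_i$.

Since $V_i=q_i(X_i)$ with $q_i$ nondecreasing, the support of $\kappa_i$ is a chain. So $\kappa_i$ is log-supermodular. The summand is then log-supermodular in $(a,b)$, and marginalization finishes the proof. ∎

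## B Missing Proofs From Section 7

*Proof of Lemma 7.1.* Draw the buyers' bids in the unit square. For a fixed bid of the seller, buyer 1 wins on a union of horizontal rays that end at $v_1=1$, and buyer 2 wins on a union of vertical rays that end at $v_2=1$. Each ray starts at its price, and may or may not include its starting point. All sets below are unions of grid cells.

**Step 1: nonbossy mechanisms.** Given a set $R$ of buyer profiles, we find the best nonbossy simple mechanism that never trades on $R$. We may assume that the seller accepts at ties, so the task is to choose disjoint rays that avoid $R$.

For each cell $e$ of the square, let $x_e$ indicate that buyer 1 wins, and let $y_e$ indicate that buyer 2 does *not* win. The constraints are that $x$ is nondecreasing to the right, $y$ is nonincreasing upward, $x_e\le y_e$, and $(x_e,y_e)=(0,1)$ on $R$.

The GFT from buyer 1 in a row depends only on where her ray starts. By telescoping, it is a linear function of the $x_e$ in that row. Likewise, the GFT from buyer 2 in a column is an affine function of the $y_e$. Maximizing a linear function of binary variables under such order constraints is a maximum closure problem, which one minimum cut solves [Pic76].

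**Step 2: the exceptional price.** Let $M$ be optimal on the grid. If the winner's value never exceeds $v_{w(v)}$, then the nonbossy mechanism that uses the rays of $M$ at $s=0$ is at least as good. Step 1 with $R=\emptyset$ then finds an optimum.

Otherwise, let $p=\pi(1,1)$ and $R=\{v:\pi(v)=p\}$. In the situation in the proof of Lemma 6.1 we have $0<s\le p<1$, and that proof shows that
$$O:=(p,1]^2\subseteq R\subseteq[p,1]^2.$$
By Lemma 6.1, outside $R$ the mechanism $M$ gains no more than some nonbossy mechanism that avoids $R$.

For every $s<p$, the set $R$ is partitioned into rays that start at $p$. A horizontal and a vertical ray through $O$ always intersect, so $O$ is covered in a single direction.

Consider the edge $E=\{p\}\times(p,1]$. If $O$ is covered vertically for some $s<p$, then $R\cap E$ is either empty or all of $E$. Otherwise, for all $s<p$, extend the horizontal rays to the points of $E$ at which $M$ never trades. The mechanism stays simple, and its GFT does not decrease. Any points of $E$ that are still outside $R$ lie on one vertical ray with a different price.

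We may therefore assume that $R\cap E$ is an initial segment of $E$, and likewise for the other edge. Then $R$ is determined by $p$, the two segments, and whether it contains the corner $(p,p)$. This leaves polynomially many candidates for $R$.

**Step 3: optimizing on $R$.** For $s<p$, a partition of $R$ into rays is determined by the direction used on $O$ and by the states of the two lines $v_1=p$ and $v_2=p$. Each of these lines carries no ray, an open ray or a closed ray. So there are at most $18$ partitions. Discard $R$ if there are none. Otherwise choose the best partition for each grid cell of the seller below $p$.

For $s=p$, any disjoint family of rays in $R$ that start at $p$ is allowed, and a trade with a buyer of value $p$ gains nothing. So it is optimal to take all open rays through $O$ in the better of the two directions, together with each edge that lies entirely in $R$. For $s>p$, there is no trade on $R$.

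Combine these choices with the solution of Step 1 for $R$. A ray inside $R$ and a ray that avoids $R$ cannot lie on the same line, since both would contain its last point. So the combination is a simple mechanism. The best combination over all candidates $R$, including $R=\emptyset$, is optimal. ∎
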